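# The Stochastic Knapsack Problem at a Given Confidence Level: A Square-Root Law for Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic knapsack problem with deterministic values and independent random sizes, and ask how much adaptivity helps when a target value must be reached reliably. Let $G(p,q)$ be the worst-case ratio between the value that an adaptive policy can guarantee with probability $1-p$ and the value that a nonadaptive policy can guarantee with probability $1-q$. We determine $G(p,q)$ within an absolute constant factor for all $0<p<q<1$, and show that it is infinite for $0<q\le p<1$. The gap has a threshold at $q=\sqrt p$. For $q=p^\theta$ with $\theta$ fixed and $p\to0$, it is bounded if $0<\theta<1/2$, it is $\Theta(\log\log(1/p))$ if $\theta=1/2$, and it is $(1+o(1))p^{1-2\theta}$ if $1/2<\theta<1$. Given access to exponential moments and overflow probabilities of the individual items, a greedy algorithm finds a fixed set of items that achieves the optimal order of the gap.

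*Key words:* stochastic knapsack; adaptivity gap; chance constraints; value at risk

## 1. Introduction

In the stochastic knapsack problem of Dean, Goemans, and Vondrák [4], items of known value and random size are placed one at a time in a knapsack of capacity one. Each size is revealed on insertion, and the first overflow ends the process. One can think of the items as jobs of uncertain duration that share a deadline. Dean et al. showed that an *adaptive* policy, which reacts to the sizes it sees, earns at most four times the expected value of the best *nonadaptive* policy, which fixes an order in advance. Even a fixed set of items that is paid only if all of it fits comes within a factor of 9.5.

A scheduler who has promised a certain amount of work by the deadline cares about something else: the probability of breaking the promise. We call this probability the *risk*. Figure 1 shows that adaptivity can reduce the risk considerably, because an adaptive policy can notice one unlucky outcome and change course before a second occurs.

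| Item | Value | Size distribution |
|---|---|---|
| 1 | 1 | 1/4 (prob. 0.9), 3/4 (prob. 0.1) |
| 2 | 1 | 1/2 (prob. 1) |
| 3 | 1 | 0 (prob. 0.9), 2 (prob. 0.1) |

**Figure 1.** Every pair of items overflows with probability 0.1. Inserting item 1, followed by item 2 if $s_1=1/4$ and by item 3 otherwise, collects value two with risk 0.01.

How far can this go? If an adaptive policy reaches a target with risk $p$, how reliably can a fixed set reach a comparable target? We measure this by the worst-case ratio $G(p,q)$ between the best adaptive target at risk $p$ and the best nonadaptive target at risk $q$. With more items, one might expect that a policy could recover many times, and so raise the risk to an arbitrary power. It can, if the two targets must be equal. If a constant factor in value may be lost, however, the critical power is exactly two.

### 1.1. Outline of results

For $0<p<q<1$, put
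$$
A=\frac{\ln(1-p/q)}{\ln(1-q)},\qquad B=\ln\left(1+\frac{\ln(1/q)}{\ln(2+q^2/p)}\right).
$$
For $p\le q/2$ and $q\le1/2$, the quantity $A$ is of order $p/q^2$. Our main result, Theorem 4.2, is that
$$
G(p,q)=\Theta(1+A+B)\qquad\text{for all }0<p<q<1,
$$
with absolute constants. We prove the upper bound in §3. In §4 we give a greedy algorithm that attains it, together with matching examples. Section 5 finds the leading constant when $q\to0$ and $q^2\ln\ln(1/q)\ll p\ll q$. Section 6 finds the order of $G-1$ when $q\le1/2$ and $e^{-1/q}\le p\le q^3$. For fixed $\theta$ and $p\to0$, these results give the following picture (Corollary 6.1).

| Exponent | $G(p,p^\theta)$ |
|---|---|
| $0<\theta<1/2$ | $1+\Theta\big(\ln\frac1{1-2\theta}\big)$ |
| $\theta=1/2$ | $\Theta(\ln\ln(1/p))$ |
| $1/2<\theta<1$ | $(1+o(1))\,p^{1-2\theta}$ |
| $\theta\ge1$ | $\infty$ |

The critical power has the same origin as the factor two in Lemma 3.1 of [4]. Once sizes are truncated at one, a run uses at most one unit of size before the overflow and one unit in the overflowing item. We count these two units with an exponential martingale, so they appear in an exponent. To obtain the correct order of the gap, the base of the exponential has to grow during the run.

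### 1.2. Literature review

Adaptivity gaps for stochastic knapsack have been studied for expected payoffs. Barak and Talgam-Cohen [1] improved the fixed-set factor of [4] from 9.5 to about 8.47, and proved lower bounds using perturbed Bernoulli sizes. Our examples in §4 also rely on small perturbations of two-point distributions. Levin and Vainer [10, 11] considered other rules for computing the final payoff, some of which have unbounded gaps. None of these bounds gives a fixed set with a prescribed small overflow probability.

The nonadaptive side of our question is the chance-constrained knapsack problem of Kleinberg, Rabani, and Tardos [9]. It was studied further by Goel and Indyk [6], Bhalgat, Goel, and Khanna [2], Li and Yuan [12], and De [3]. In that problem the benchmark is the best fixed set. For example, Kleinberg et al. obtain an $O(1/\varepsilon)$-approximation for Bernoulli-type sizes by relaxing the risk from $p$ to $p^{1-\varepsilon}$. Our results show that, for general sizes and an adaptive benchmark, a constant factor is possible only with an exponent below $1/2$. We borrow from [9] the use of effective bandwidths (see Kelly [8]) as deterministic substitutes for sizes. Section 6 also uses the linear grouping idea of Fernandez de la Vega and Lueker [5].

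İlhan, Iravani, and Daskin [7] study adaptive target achievement when sizes are deterministic and values are random, giving a dynamic program and heuristics. We know of no earlier work that determines the gap $G(p,q)$ or identifies its threshold.

## 2. Preliminaries

### 2.1. Definition of the problem

An instance has $n$ items with values $v_i>0$ and independent sizes $s_i\ge0$ of known, arbitrary distributions. We write $\mathrm{val}(S)=\sum_{i\in S}v_i$ and $size(S)=\sum_{i\in S}s_i$. The *load* is the total size inserted so far. The item that takes the load above one *overflows*; it earns nothing and ends the run.

**Definition 2.1 (Risk).** An adaptive policy $\mathcal P$ chooses each item as a possibly randomized function of the history. Its *risk for target $T$* is $\Pr[\mathrm{val}(\mathcal P)<T]$, where $\mathrm{val}(\mathcal P)$ is the total value inserted successfully. Let $ADAPT_p$ be the largest target for which some policy has risk at most $p$.

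Further insertions never decrease the value. We therefore assume that a policy continues until it overflows or runs out of items.

**Definition 2.2 (Fixed sets).** Let $FIXED_q=\max\{\mathrm{val}(S):\Pr[size(S)>1]\le q\}$.

An ordering reaches $T$ exactly when its shortest prefix of value at least $T$ fits. Hence $FIXED_q$ is the largest target that a nonadaptive policy reaches with risk at most $q$.

**Definition 2.3 (The gap).** For $p,q\in(0,1)$, let $G(p,q)$ be the supremum of $ADAPT_p/FIXED_q$ over all instances, with $0/0=1$.

Clearly $G\ge1$. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless a subscript says otherwise.

### 2.2. Additional definitions

Let $\tilde s_i=\min\{s_i,1\}$. For a *base* $b>0$ with $b\ne1$, define
$$
\mu_i(b)=\log_b\mathbf E[b^{\tilde s_i}],\qquad c(b)=\log_b(1-q+qb).
$$
A set $S$ is *$b$-certified* if $\sum_{i\in S}\mu_i(b)\le c(b)$. As $b\to1$, the quantity $\mu_i(b)$ tends to the mean truncated size of [4], and $c(b)$ tends to $q$.

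**Lemma 2.1.** *A $b$-certified set overflows with probability at most $q$.*

*Proof.* Let $\pi=\Pr[size(S)>1]$ and $Y=\sum_{i\in S}\tilde s_i$. Overflow implies $Y\ge1$. For $b>1$, independence gives
$$
1-\pi+\pi b\le\mathbf E[b^Y]=b^{\sum_{i\in S}\mu_i(b)}\le1-q+qb.
$$
For $b<1$, both inequalities are reversed. In either case $\pi\le q$. □

## 3. Bounding adaptive policies

Fix $0<p<q<1$. We define a sequence of bases $b_1,b_2,\dots$ and an integer $m$.

- If $q>1/2$, let $b_j=1-q$ for all $j$, and let $m=\lfloor3A\rfloor+4$.
- If $q\le1/2$, let $\gamma=(p+q)/(2q)<1$ and $r=\gamma q/p>1$. Starting from $u_1=r$, put
$$
b_j=\min\{u_j,\sqrt{u_j/q}\},\qquad u_{j+1}=u_j(1-q+qb_j),\qquad y_j=qu_j. \tag{1}
$$
Let $m$ be the first index with $y_m>r/(1-\gamma)$.

In the second case the bases exceed one and increase.

**Lemma 3.1.** $m=O(1+A+B)$.

*Proof.* We may assume $q\le1/2$. Let $\ell=-\ln(1-p/q)$, so that $\ell\le2qA$ and $\ell\le A\ln2$. By (1),
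$$
y_{j+1}=y_j\big(1-q+\min\{y_j,\sqrt{y_j}\}\big). \tag{2}
$$

First consider the indices with $y_j\le1$. Put $\omega_j=1-1/u_j$. For these indices,
$$
\omega_{j+1}=\omega_j\,\frac{1+y_j}{1+y_j-q}\ge e^{q/2}\omega_j .
$$
We have $\omega_1=(q-p)/(q+p)\ge e^{-2\ell}$, and $\omega_j<1$ for all $j$. So there are at most $4\ell/q\le8A$ such indices.

Once $y_j>1$, equation (2) gives $y_{j+1}\ge\max\{\frac32y_j,\;y_j^{3/2}\}$. Let $\Delta=2+q^2/p$. Since $y_1\ge q^2/(2p)$, the first term exceeding one is at least $\Delta/4$. Four steps later the sequence is at least $\Delta$. After $t$ further steps, its logarithm is at least $(3/2)^t\ln\Delta$. Finally, $r/(1-\gamma)\le2\Delta e^\ell/q$, so
$$
\frac{\ln(r/(1-\gamma))}{\ln\Delta}\le2+A+\frac{\ln(1/q)}{\ln\Delta}\le(2+A)e^B .
$$
Thus $t=O(1+\ln(1+A)+B)$ steps suffice. □

**Theorem 3.1.** *Suppose that $F\ge0$ has the following two properties:*

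(i) *every item with $v_i>F$ has $\Pr[s_i>1]>q$;*

(ii) *no set of value greater than $F$ is $b_j$-certified for any $j\le\min\{m,n\}$.*

*Then $ADAPT_p\le2mF$. In particular, $ADAPT_p\le2m\cdot FIXED_q$.*

*Proof.* Suppose that a policy has risk at most $p$ for a target $T>2mF$. Call an item *heavy* if $v_i>F$, and *light* otherwise. Divide the run into phases. A phase ends as soon as the items successfully inserted during it have total value greater than $F$. We halt the run at the first of the following events.

- $\mathcal O$: a light item overflows.
- $\mathcal H$: the policy selects a heavy item. We halt before inserting it.
- $\mathcal C$: phase $m$ is completed.

Each phase has value at most $2F$, so the target has not been reached when we halt. One of the events must occur, because the total value of all items is at least $T$. By (i),
$$
\Pr[\mathcal O]+q\Pr[\mathcal H]\le p. \tag{3}
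$$

Start with $M=1$. Whenever an item $i$ is inserted in phase $j$, whether or not it fits, multiply $M$ by
$$
b_j^{\tilde s_i}\big/\mathbf E\big[b_j^{\tilde s_i}\big]=b_j^{\tilde s_i-\mu_i(b_j)}.
$$
Each factor has conditional mean one, and there are at most $n$ factors. Hence the final value satisfies $\mathbf E[M]=1$. At most $n$ phases can be completed, so by (ii) every completed phase $j$ has $\sum_i\mu_i(b_j)>c(b_j)$.

*Case $q\le1/2$.* During phase $j$, the product of the denominators is at least
$$
\prod_{l<j}(1-q+qb_l)=u_j/r .
$$
The bases increase, so the product of the numerators is at most $b_j^Y$, where $Y$ is the total truncated size inserted. We have $Y\le1$ before an overflow and $Y\le2$ after it. Consequently,
$$
M\le\frac{rb_j^2}{u_j}\le\frac rq\ \text{ on }\mathcal O,\qquad
M\le\frac{rb_j}{u_j}\le r\ \text{ on }\mathcal H,\qquad
M\le\frac{rb_m}{u_{m+1}}\le\frac r{y_m}\ \text{ on }\mathcal C. \tag{4}
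$$
With (3), this gives $1=\mathbf E[M]\le rp/q+r/y_m<\gamma+(1-\gamma)$, a contradiction.

*Case $q>1/2$.* Let $b=1-q<1/2$. Then $1-q+qb=b(2-b)\le b^{1/3}$, so $c(b)\ge1/3$. On $\mathcal C$ we therefore have $M\ge b^{1-m/3}$, and Markov's inequality gives $\Pr[\mathcal C]\le b^{m/3-1}$. On the other hand, (3) gives $\Pr[\mathcal C]\ge1-p/q=b^A$. Thus $m\le3A+3$, again a contradiction.

The last assertion holds because $F=FIXED_q$ satisfies (i) by definition and (ii) by Lemma 2.1. □

*Note.* For $p\le q/2$, one could instead bound the number of phases using mean truncated sizes and Lemmas 2.1 and 3.1 of [4]. That gives $G=O(1/q)$, which does not improve as $p$ decreases.

## 4. A fixed-set algorithm with the optimal order of approximation

The proof above involves only finitely many bases, and each base defines an ordinary knapsack problem.

**The greedy fixed-set algorithm.** Return a most valuable set among the empty set and the following candidates.

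- Every single item with $\Pr[s_i>1]\le q$.
- For each $j\le\min\{m,n\}$, one set obtained as follows. Discard the items with $\mu_i(b_j)>c(b_j)$, sort the rest by nondecreasing $\mu_i(b_j)/v_i$, and take the longest $b_j$-certified prefix.

The algorithm makes $O(n^2)$ evaluations of $\mathbf E[b^{\tilde s_i}]$ or $\Pr[s_i>1]$. It uses $O(n^2\log n)$ further operations on real numbers.

**Theorem 4.1.** *For $0<p<q<1$, the algorithm returns a set with overflow probability at most $q$ and value at least $ADAPT_p/(4m)$, where $m=O(1+A+B)$.*

*Proof.* The overflow bound follows from Lemma 2.1. Let $V$ be the value returned. By the fractional knapsack bound, a $b_j$-certified set is worth at most the chosen prefix plus the next item, if there is one. That item is certified by itself, so it is a candidate. Hence $F=2V$ satisfies (i) and (ii), and Theorem 3.1 applies. □

We now show that no fixed set can do better in general. In all examples, $q'$ is a number slightly larger than $q$. The policies in the examples scan the items in a fixed order and skip some of them, so they belong to the ordered adaptive model of [4].

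**Example 1 (The term $A$).** Fix $k\ge1$, and put $h=2^{-k}$ and $\delta_i=2^{i-1}h$. There are $k$ *ladder items* of value one. Ladder item $i$ is *short*, with size $\delta_i$, with probability $1-q'$. Otherwise it is *long*, with size $1-\delta_i$. There is also a *reserve item* of value $k$, which has size two with probability $q'$ and size zero otherwise.

Two ladder items $i<j$ overflow whenever $i$ is long, since $s_j\ge\delta_j>\delta_i$. Hence $FIXED_q=1$.

An adaptive policy inserts the ladder items in increasing order. Since $\delta_1+\dots+\delta_{i-1}=\delta_i-h$, the first long item fits and brings the load to exactly $1-h$. If one of the first $k-1$ items is long, the policy immediately switches to the reserve. Its risk for target $k$ is
$$
q'\big(1-(1-q')^{k-1}\big).
$$
If $p<q$ and $k=\lceil A\rceil$, this is below $p$ for $q'$ close to $q$. Thus $G(p,q)\ge\lceil A\rceil$. If $p\ge q$, the same is true for every $k$, and $G(p,q)=\infty$.

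**Example 2 (The term $B$).** The policy of Example 1 leaves a space of size $h$ unused, and this space allows one more recovery. Put $N=2^k$, and add $kN$ *fine items* of value $1/N$. Each has size $h$ with probability $\pi=(q')^{1/(N+1)}$ and size zero otherwise. Any $N+1$ fine items overflow with probability $q'$, so now $FIXED_q\le2$.

Where the previous policy switched to the reserve, the new one first inserts fine items. It continues until all of them are in or one has size $h$. That item still fits, and only then does the policy use the reserve. Its risk for target $k$ is at most
$$
kq'\cdot kN\pi\cdot q'=k^2N\,(q')^{2+1/(N+1)}.
$$
For $q'$ close to $q$, this is below $p$ provided that
$$
\frac{\ln(1/q)}{N+1}>\ln\frac{q^2}p+\ln(k^2N).
$$
With $\Delta=2+q^2/p$, the right-hand side is less than $(3k+1)\ln\Delta$. Also, $(N+1)(3k+1)\le12^k$. Therefore $G(p,q)\ge k/2$ whenever $12^k\le\ln(1/q)/\ln\Delta$. Together with $G\ge1$, this proves $G=\Omega(1+B)$.

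Combining these examples with Theorem 3.1 and Lemma 3.1 gives the main result.

**Theorem 4.2.** *For all $0<p<q<1$, we have $G(p,q)=\Theta(1+A+B)$. For $0<q\le p<1$, we have $G(p,q)=\infty$.*

## 5. A stronger bound above the threshold

When $q$ is well above $\sqrt p$ and $p/q$ is small, Example 1 is asymptotically the worst instance. Proving this requires more care, because a phase in §3 can be worth almost $2F$. We show that, with boundedly many exceptions, the items that a policy can safely use may be accounted for individually.

**Theorem 5.1.** *Let $k\ge12$ be an integer and $\varepsilon=1/k$. If $q^2\le p\le\varepsilon q/2$, then*
$$
G(p,q)\le\frac{p}{(1-11\varepsilon)q^2}+O_k(\ln\ln(1/q)).
$$
*Consequently, if $q\to0$, $p=o(q)$, and $q^2\ln\ln(1/q)=o(p)$, then $G(p,q)=(1+o(1))p/q^2$.*

The hypothesis implies $q\le\varepsilon/2$. By Theorem 3.1, we may assume $FIXED_q>0$ and scale it to one. Light and heavy items are defined with $F=1$. Put $b_*=\varepsilon/q$, and define $g_i$ by
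$$
\mathbf E[b_*^{\tilde s_i}]=1+q(b_*-1)g_i.
$$
A light item is *regular* if $g_i\ge(1-6\varepsilon)v_i$, and *irregular* otherwise. An insertion is *risky* if its conditional probability of overflowing exceeds $\varepsilon q$.

**Lemma 5.1.** *The irregular items of value at most $\varepsilon$ have total value at most one. Any policy makes, in expectation, at most $2k^4$ nonrisky insertions of the other irregular items. This remains true if the conditional size distributions of the regular items are changed arbitrarily.*

*Proof.* Let $S$ be a set of irregular items with $\mathrm{val}(S)\le1+\varepsilon$, and let $Y=\sum_{i\in S}\tilde s_i$. Use $q(b_*-1)\le\varepsilon$ and $e^z-1\le z(1+z)$ for $0\le z\le1$ to obtain
$$
\mathbf E[b_*^Y-1]\le(1-6\varepsilon)(1+\varepsilon)^2q(b_*-1)\le(1-4\varepsilon)q(b_*-1). \tag{5}
$$
Thus $S$ is $b_*$-certified, and so $\mathrm{val}(S)\le1$. This proves the first assertion, since otherwise some subset of those items would have value in $(1,1+\varepsilon]$.

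Divide the other irregular items into $k-1$ classes according to the interval $(l\varepsilon,(l+1)\varepsilon]$ that contains their value. Fix a class that has an item whose insertion at load zero is not risky; the other classes contribute nothing. Let $d\in[0,1]$ be the largest load at which some item $j$ of the class satisfies $\Pr[s_j>1-d]\le\varepsilon q$. The maximum is attained by right-continuity of distribution functions. At loads above $d$, every insertion from the class is risky.

Take any $k$ items of the class other than $j$. Among them choose a minimal set $S$ with $\mathrm{val}(S)+v_j>1$. Then $\mathrm{val}(S)\le1+\varepsilon$, and $S\cup\{j\}$ overflows with probability greater than $q$. Let $D$ be the event $size(S)>d$. An overflow outside $D$ requires $s_j>1-d$. For an overflow within $D$, apply Markov's inequality to
$$
b_*^{Y+\tilde s_j}-1=(b_*^Y-1)+b_*^Y(b_*^{\tilde s_j}-1).
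$$
By (5), we have $\mathbf E[b_*^Y\mathbf 1_D]\le\Pr[D]+\varepsilon$. Since also $g_j\le1$, we obtain
$$
q<\varepsilon q+(1-4\varepsilon)q+(\Pr[D]+\varepsilon)q .
$$
Hence $\Pr[D]>\varepsilon$, and some $i\in S$ has $\Pr[s_i>d/k]\ge\varepsilon^2$.

It follows that all but at most $k$ items of the class exceed $d/k$ with probability at least $\varepsilon^2$. After $k$ inserted items have done so, the load exceeds $d$. The expected number of nonrisky insertions from the class is therefore at most $k+k/\varepsilon^2\le2k^3$. This count uses only the distributions of the items in the class. Summing over the classes completes the proof. □

*Proof of Theorem 5.1.* Consider a policy with risk at most $p$ for a target $T$. Put $\gamma=1-3\varepsilon$ and $r=\gamma q/p\ge1/\varepsilon$. Start with $u=r$ and $M=1$.

The first stage lasts while $u<b_*$. In this stage, irregular items change neither $u$ nor $M$. A regular item $i$ multiplies $M$ by $u^{\tilde s_i}/\mathbf E[u^{\tilde s_i}]$. If it fits, we then replace $u$ by
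$$
u'=u\big(1+(1-6\varepsilon)v_iq(u-1)\big).
$$
For $s\in[0,1]$, concavity shows that $(b^s-1)/(b-1)$ is nonincreasing in $b>1$. Thus $u'/u\le\mathbf E[u^{\tilde s_i}]$. So, as in §3, the product of the denominators is always at least $u/r$. Moreover,
$$
\frac1u-\frac1{u'}\ge\frac{(1-6\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,qv_i\ge(1-8\varepsilon)qv_i.
$$
The regular items that fit during this stage therefore have total value at most
$$
\frac1{(1-8\varepsilon)qr}\le\frac p{(1-11\varepsilon)q^2}.
$$

In the second stage we use the phases and the recursion (1) of §3, starting from the current $u$. The stage ends when a phase with $y_j>r/\varepsilon$ is completed; call this event $\mathcal C$. Initially $y_1\ge\varepsilon$. By (2), the sequence grows by a factor of at least $1+\varepsilon/2$ until it exceeds one, and doubly exponentially afterwards. Since $r\le1/q$, there are $O_k(\ln\ln(1/q))$ phases.

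We halt at $\mathcal O$, $\mathcal H$, or $\mathcal C$ as before, and also at either of the following events in the first stage.

- $\mathcal R$: the policy selects a light item for a risky insertion for the $k^2$-th time. We halt before inserting it.
- $\mathcal N$: the policy completes $2k^5$ successful nonrisky insertions of irregular items of value greater than $\varepsilon$.

The irregular items of the first stage thus contribute value $O_k(1)$. If $T$ exceeds the bound in the theorem, with a suitable constant, the target has not been reached when we halt. We now bound the contribution of each event to $\mathbf E[M]=1$.

The bases never decrease, so the estimates (4) still hold. By (3), the events $\mathcal O$ and $\mathcal H$ together contribute at most $rp/q=\gamma$. The event $\mathcal C$ contributes less than $\varepsilon$.

The expected number of risky insertions made before the target is reached is at most $p/(\varepsilon q)$. Hence $\Pr[\mathcal R]\le\varepsilon p/q$. Since $M\le r$ on $\mathcal R$, this event contributes at most $\varepsilon$.

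Finally, $\mathbf E[M\mathbf 1_{\mathcal N}]$ is the probability of $\mathcal N$ under the measure with density $M$. Under that measure, irregular items keep their conditional distributions during the first stage. Lemma 5.1 and Markov's inequality bound this contribution by $\varepsilon$.

The total is less than $\gamma+3\varepsilon=1$, a contradiction. This proves the upper bound. The asymptotic statement follows by taking $k$ large and using $G\ge A$ from Example 1. □

## 6. A gap close to one for very reliable policies

We next show that a sufficiently reliable adaptive policy can be replaced by a fixed set with almost no loss in value. Some loss is unavoidable, because a policy can use the gambler's doubling strategy.

**Example 3.** Let $k\ge2$ and $\eta=2^{-k}/k$. All values are one. There are $k-1$ items of deterministic size $1/k$, and $k$ *bets*. Bet $i$ *loses* with probability $q'$ and then has size $1/k+2^{i-1}\eta$. Otherwise it *wins* and has size $1/k-(2^{i-1}-1)\eta$.

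Any $k$ items include a bet. They overflow if their bet of largest index loses, since that loss exceeds all possible gains from earlier bets. Thus $FIXED_q=k-1$.

An adaptive policy inserts the bets in order until one wins. Fewer than $k$ losses never cause an overflow, and a first win at bet $i$ leaves the load at exactly $i/k$. The policy then finishes with deterministic items. Its risk for target $k$ is $(q')^k$. If $q=p^\theta$ with $0<\theta<1$, taking $k=\lfloor1/\theta\rfloor+1$ gives
$$
G(p,q)\ge\frac k{k-1}\ge1+\theta .
$$

**Lemma 6.1.** *If $q\le1/2$, $k\ge5$ is an integer, and $p<(q/(4k))^{8k}$, then $G(p,q)\le k/(k-4)$.*

*Proof.* Take a policy with risk at most $p$ for a positive target. Scale the target to $k$, cap all values at $k$, and stop the policy when it reaches the target. We must find a set of value at least $k-4$ with overflow probability at most $q$.

Call an item *big* if $v_i>1$, and *small* otherwise. A run tries at most $k$ big items, and tries small items of total value at most $k+1$. Put
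$$
\eta=\frac q{4k},\qquad a=\ln\frac2q,\qquad\varepsilon=\frac1{k+1}.
$$
For each item choose a quantile $\tau_i$ with $\Pr[s_i>\tau_i]\le\eta v_i\le\Pr[s_i\ge\tau_i]$.

For each small item, write $\min\{s_i,\tau_i\}=\rho_iz_i$, where the constant $\rho_i\ge0$ is chosen so that
$$
\mathbf E[e^{az_i}]=e^{av_i}.
$$
If the truncated size is almost surely zero, take $\rho_i=0$ and $z_i=v_i$. The largest value of $z_i$ has probability at least $\eta v_i$. Since $e^{av_i}-1\le v_i(e^a-1)$, it follows that
$$
e^{az_i}\le e^a/\eta. \tag{6}
$$

Lay out the small items as consecutive left-open intervals of lengths $v_i$, starting at zero, in order of nondecreasing $\rho_i$. Let $\rho(x)=\rho_i$ on the interval of item $i$, and let $\rho(x)=0$ for $x\le0$. For $g=1,\dots,k$, *group* $g$ consists of the items whose right endpoint lies in $(g-1,g]$. The remaining small items form group $k+1$. A run tries value at most $Q_g$ from group $g$, where $Q_g=2$ for $g\le k$ and $Q_{k+1}=k+1$.

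Call a run *unlucky* if both of the following hold.

- Every big item it tries has $s_i\ge\tau_i$.
- In every group, the items it tries satisfy $\sum z_i\ge\sum v_i-\varepsilon$.

We first show that unlucky runs have probability greater than $p$. Let $N_0$ be the product of $\mathbf 1[s_i\ge\tau_i]/\Pr[s_i\ge\tau_i]$ over the big items tried so far. This is a martingale bounded by $\eta^{-k}$.

For each group $g$, consider the martingale $R_g=\exp(a\sum(z_i-v_i))$, where the sum is over the items tried from that group. Freeze it as soon as $R_g\le e^{-a\varepsilon}$ or $\sum z_i\ge Q_g$. Then
$$
N_g=\max\{R_g-e^{-a\varepsilon},0\}
$$
is a submartingale. It starts at $1-e^{-a\varepsilon}\ge\varepsilon/2\ge\eta$, and by (6) it never exceeds $e^{a(Q_g+1)}/\eta$.

An insertion changes at most one factor of $N=N_0N_1\cdots N_{k+1}$, so $N$ is a submartingale too. If its final value is positive, the run is unlucky. Indeed, a group that was frozen with $N_g>0$ has $\sum z_i\ge Q_g$, which covers all the value tried from it. Dividing the initial value of $N$ by its upper bound, and using $e^{-a}\ge\eta$, gives
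$$
\Pr[\text{unlucky}]\ge\eta^{k+1}\,\eta^{2k+1}\,e^{-a(4k+2)}\ge\eta^{8k}>p .
$$

Hence some unlucky run reaches the target. Let $J$ be its set of big items, and let $w$ be the value of its small items, of which $w_g$ comes from group $g$. Every item of group $g$ has $\rho_i\ge\rho(g-1)$. The small items of this run therefore have total size at least
$$
\sum_g\rho(g-1)\max\{w_g-\varepsilon,0\},
$$
where the sum is over the nonempty groups.

This sum is the integral, over a set of length at least $w-1$, of the nondecreasing function that equals $\rho(g-1)$ on the intervals of group $g$. At any point $x\le k$, that function is at least $\rho(x-1)$. Since $w\le k+1$ and the run fits, we conclude that
$$
\sum_{i\in J}\tau_i+\int_0^{w-2}\rho(x)\,dx\le1. \tag{7}
$$

Let $S_0$ consist of the small items whose intervals lie in $(0,w-3]$, and put $S=J\cup S_0$. Then $k-4\le\mathrm{val}(S)\le2k$. With probability at least $1-2k\eta=1-q/2$, no item of $S$ exceeds its quantile $\tau_i$.

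Let $\rho_*=\rho(w-3)$. If $\rho_*=0$, the truncated sizes in $S_0$ are all zero. Otherwise, Jensen's inequality gives
$$
\mathbf E[e^{a\rho_iz_i/\rho_*}]\le e^{a\rho_iv_i/\rho_*}\qquad\text{for }i\in S_0.
$$
By Markov's inequality, except with probability $e^{-a}=q/2$,
$$
\sum_{i\in S_0}\rho_iz_i\le\sum_{i\in S_0}\rho_iv_i+\rho_*\le\int_0^{w-2}\rho(x)\,dx .
$$
Together with (7), this shows that $S$ overflows with probability at most $q$. □

**Theorem 6.1.** *Let $q\le1/2$ and $e^{-1/q}\le p\le q^3$, and write $q=p^\theta$. Then $1+\theta\le G(p,q)\le1+O(\theta)$.*

*Proof.* The lower bound is Example 3. Since $p\le q^3$, we have $A\le1$ and $B\le\ln2$, so Theorem 4.2 handles the case $\theta>1/264$.

Otherwise let $k=\lfloor1/(33\theta)\rfloor\ge8$. The assumption $p\ge e^{-1/q}$ gives $k\le1/q$, and hence $q/(4k)\ge q^4$. Therefore $(q/(4k))^{8k}\ge q^{32k}>p$. Lemma 6.1 yields $G\le1+8/k=1+O(\theta)$. □

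**Corollary 6.1.** *For fixed $\theta>0$ and $p\to0$, the gap $G(p,p^\theta)$ is as in the table of §1.1. In the first row the constants are absolute, but how small $p$ must be depends on $\theta$.*

*Proof.* For $\theta\le1/3$, apply Theorem 6.1. For $1/3<\theta<1/2$, we have $A\to0$ and $B\to\ln\frac{1-\theta}{1-2\theta}$. Apply Theorem 4.2, noting that $G\ge4/3$ by Example 3. For $\theta=1/2$, we have $A\to1$ and $B\sim\ln\ln(1/p)$, so Theorem 4.2 applies again. The last two rows follow from Theorems 5.1 and 4.2. □

## 7. Conclusion

Adaptivity is worth only a constant factor in expected value, but it can be worth much more when a target must be met with high confidence. If the risk $q$ of a fixed set is compared with the risk $q^\kappa$ of an adaptive policy, the gap in value stays bounded as $q\to0$ exactly when $\kappa>2$.

We have not determined the leading constant at the threshold, or the exact order of $G-1$ when $p<e^{-1/q}$. It also remains open whether one can efficiently compute an adaptive policy that reaches a constant fraction of $ADAPT_p$ with risk $O(p)$. Example 1 shows that no fixed set can do so in general.
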